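# A Short Proof for Two-Stage Submodular Maximization Under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** In two-stage submodular maximization under a knapsack constraint, articles are bought within a budget, and each of $m$ nonnegative monotone submodular functions then picks from them a common independent set of $k\geqslant 1$ matroids. Liu, Jin, Du, and Zhang stated the approximation ratio $\frac{1}{2(k+1)}(1-\mathrm{e}^{-(k+1)})$ for a replacement greedy algorithm. We prove the better ratio $\frac{2}{2k+7}$, in polynomial time for fixed $k$, for a corrected algorithm in which articles can be selected again and costs are slightly padded. The proof consists of one exchange inequality and one averaging step. A correction is necessary: the algorithm as printed has no constant ratio, although it achieves $\frac{1}{k+3}$ whenever its final test chooses the greedy set.

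**Key words:** submodular function; knapsack constraint; matroid; replacement greedy

## 1 Introduction

We study how to choose a cheap collection of articles that represents several categories well. The input is a set $V$ of $n$ articles with costs $c_e>0$, a budget $B$, and a nonnegative monotone submodular function $f_j:2^V\to\mathbf{R}_{\geqslant 0}$ for each category $j=1,\ldots,m$. Let $\mathcal I$ be the family of common independent sets of $k\geqslant1$ matroids on $V$. The problem is

$$\max_{S\subseteq V,\ c(S)\leqslant B} F(S),\qquad F(S):=\sum_{j=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I} f_j(T) \tag{1}$$

The two-stage model was introduced in Ref. [1], with a cardinality constraint on $S$. The authors of Ref. [2] proposed replacement greedy and obtained the ratio $\frac12(1-\mathrm e^{-2})$ for one matroid. Later work treated streaming and distributed computation [3], several matroids [4], and nonmonotone functions [5]. For a single function under one knapsack and $k$ matroid constraints, a density threshold gives $1/(k+3+\varepsilon)$ [6], and greedy swaps with partial enumeration give $(1-\mathrm e^{-(k+1)})/(k+1)$ [7].

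The closest work is that of Liu, Jin, Du, and Zhang [8]. Their main theorem states that a replacement greedy algorithm for Eq. (1) has ratio

$$\alpha_k=\frac{1-\mathrm e^{-(k+1)}}{2(k+1)}.$$

Their argument uses three quoted propositions, four lemmas, and a recurrence solved in two cases. It assumes that every optimal article competes in every round, whereas their pseudocode removes an article from competition once it has been chosen. Because of this discrepancy, the theorem is false for the pseudocode as printed (Example 1).

We let all articles compete in every round, as in Refs. [2, 5], and give a short proof of a ratio better than $\alpha_k$ for every $k\geqslant1$. The main observation is that no recurrence is needed. The selected articles exhaust the budget, so in some round every article has a small gain per unit cost. One exchange inequality, applied in that round alone, bounds the optimum.

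The ingredients have earlier sources. The exchange inequality is the usual one of local search [7, 9], and it also underlies Lemmas 2 and 3 of Ref. [8]. We prove it directly from the matroid axioms, using the incremental values and lightest exchanges of Ref. [10] and the level-set counting behind the matroid greedy algorithm [11]. Comparison with the best single article goes back at least to Ref. [12], and padding small costs is a standard device. The averaging step plays the role of the density threshold in Ref. [6].

Section 2 fixes notation. Section 3 contains the algorithm, its analysis, and a separate discussion of the printed algorithm. Section 4 concludes.

## 2 Preliminary

We write $A+e$ for $A\cup\{e\}$, $f(e\mid A)$ for $f(A+e)-f(A)$, and $w(A)$ for $\sum_{e\in A}w(e)$ when $w$ is a weight, cost, or price. A function $f$ is monotone if all its marginal values are nonnegative. It is submodular if $f(e\mid A)\geqslant f(e\mid A')$ whenever $A\subseteq A'$ and $e\notin A'$.

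**Definition 1** A matroid on $V$ is a nonempty family of sets, called independent, that is closed under taking subsets and has the *augmentation property*: if $A$ and $A'$ are independent and $|A|<|A'|$, then $A+e$ is independent for some $e\in A'\setminus A$.

Our matroids are $\mathcal I_1,\ldots,\mathcal I_k$, so $\mathcal I=\bigcap_i\mathcal I_i$. We assume that $c_e\leqslant B$ and $\{e\}\in\mathcal I$ for all $e\in V$, since other articles are useless and can be deleted.

**Proposition 1** Let $f$ be nonnegative, monotone, and submodular.

(a) For all $A,O\subseteq V$, we have $f(O)\leqslant f(A)+\sum_{e\in O\setminus A}f(e\mid A)$.

(b) Every $T\subseteq V$ has weights $w:T\to\mathbf R_{\geqslant0}$ such that $w(T)\leqslant f(T)$ and $f(A)-f(A\setminus Y)\leqslant w(Y)$ whenever $Y\subseteq T\subseteq A$.

**Proof** For (a), add the elements of $O\setminus A$ to $A$ one at a time. For (b), list $T$ as $t_1,t_2,\ldots$ and put $w(t_s)=f(t_s\mid\{t_1,\ldots,t_{s-1}\})$. These weights sum to $f(T)-f(\varnothing)$. Restore the elements of $Y$ to $A\setminus Y$ in the listed order. When $t_s$ is restored, all its predecessors are present, so it adds at most $w(t_s)$. ■

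## 3 Two-Stage Maximization with a Budget and $k$ Matroids

### 3.1 Algorithm

For $T\in\mathcal I$, the replacement gain of an article $e$ is

$$\nabla^f(e,T)=\max\{f(Z): Z\subseteq T+e,\ Z\in\mathcal I\}-f(T) \tag{2}$$

By monotonicity, this is the gain used in Ref. [8]. It satisfies $0\leqslant\nabla^f(e,T)\leqslant f(e\mid T)\leqslant f(\{e\})$.

The algorithm keeps a set $T_j\in\mathcal I$ for each category. The total gain of $e$ with respect to the current sets is

$$g(e)=\sum_{j=1}^m\nabla^{f_j}(e,T_j)\leqslant F(\{e\}).$$

Fix $\varepsilon\geqslant0$. Each time $e$ is selected, the algorithm pays the price $p(e)=c_e+\varepsilon B/n$. The padding serves only to bound the number of rounds.

**Algorithm 1 Replacement greedy with repeated selection**

1. Set $S\leftarrow\varnothing$ and $T_j\leftarrow\varnothing$ for all $j$.
2. Repeat the following round.
   - Select $v\in V$ maximizing $g(v)/p(v)$, and pay $p(v)$.
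   - If the total paid exceeds $B$, go to Step 3.
   - Set $S\leftarrow S+v$. For each $j$ with $\nabla^{f_j}(v,T_j)>0$, replace $T_j$ by a set attaining the maximum in Eq. (2).
3. Let $X=\sum_j f_j(T_j)$, and let $u^*\in V$ maximize $F(\{u\})$.
4. Return $S_F=S$ if $X>F(\{u^*\})$, and $S_F=\{u^*\}$ otherwise.

### 3.2 Analysis

Let $S^*$ be optimal for Eq. (1). Choose $S_j^*\subseteq S^*$ in $\mathcal I$ with $F(S^*)=\sum_j f_j(S_j^*)$, and write $\mu=F(\{u^*\})$.

**Lemma 1** If $f$ is nonnegative, monotone, and submodular, and $T,O\in\mathcal I$, then

$$f(O)\leqslant(k+1)f(T)+\sum_{e\in O\setminus T}\nabla^f(e,T).$$

**Proof** Weight $T$ as in Proposition 1(b). For $e\in O\setminus T$, let $Y_i(e)$ be a lightest subset of $T$ whose removal from $T+e$ leaves a member of $\mathcal I_i$. Removing all $k$ of these subsets leaves a member of $\mathcal I$, so

$$f(e\mid T)\leqslant\nabla^f(e,T)+\sum_{i=1}^k w(Y_i(e)) \tag{3}$$

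Fix $i$ and $\theta\geqslant0$, and put

$$H=\{t\in T:w(t)>\theta\},\qquad E=\{e\in O\setminus T:w(Y_i(e))>\theta\}.$$

No $e\in E$ has $H+e\in\mathcal I_i$. Otherwise we could augment $H+e$ from $T$ until at most one element of $T$ is left out, and such an element weighs at most $\theta$. As $H,E\in\mathcal I_i$, the augmentation property forces $|E|\leqslant|H|$. Integrating over $\theta\geqslant0$ gives

$$\sum_{e\in O\setminus T}w(Y_i(e))\leqslant w(T)\leqslant f(T).$$

Now sum Formula (3) over $e\in O\setminus T$ and apply Proposition 1(a) with $A=T$. ■

**Theorem 1** For every $k\geqslant1$ and $\varepsilon\geqslant0$, Algorithm 1 returns a set $S_F$ with $c(S_F)\leqslant B$ and

$$F(S_F)\geqslant\frac{F(S^*)}{k+3+2\varepsilon}.$$

**Proof** Prices are positive, so the loop ends. Every article of $S$ was paid for within the budget, and each $T_j$ is a subset of $S$ in $\mathcal I$. Hence $S_F$ is feasible and $F(S_F)\geqslant\max\{X,\mu\}$.

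Consider all selections, including the last. Their total price exceeds $B$. Their total gain is at most $X+\mu$, because the last gain is at most $\mu$ and each earlier gain was added to $\sum_jf_j(T_j)$. So in some round the selected article has gain per unit price at most $(X+\mu)/B$. By the greedy rule, so does every article in that round.

Apply Lemma 1 to $f_j$, with $O=S_j^*$ and the set $T_j$ at the start of that round, and sum over $j$. Since gains are nonnegative and $p(S^*)\leqslant(1+\varepsilon)B$, we obtain

$$F(S^*)\leqslant(k+1)X+\sum_{e\in S^*}g(e)\leqslant(k+1)X+(1+\varepsilon)(X+\mu)\leqslant(k+3+2\varepsilon)F(S_F).\qquad ■$$

**Corollary 1** With $\varepsilon=1/4$, Algorithm 1 has ratio $\frac{2}{2k+7}>\alpha_k$ for every $k\geqslant1$. For fixed $k$, it makes $O(mn^{k+2})$ value and independence queries.

**Proof** For $k\geqslant2$, we have $k+\frac72<2(k+1)<1/\alpha_k$. For $k=1$, the bound $\mathrm e^2<9$ gives $1/\alpha_1>\frac92$.

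Every price exceeds $B/(4n)$, so there are at most $4n+1$ rounds, each computing $mn$ gains. In Eq. (2), it suffices to try sets that omit at most $k$ elements of $T+e$. Indeed, any candidate $Z$ extends in each matroid to an independent subset of $T+e$ omitting at most one element, and the intersection of these extensions is a candidate containing $Z$. ■

This completes the proof of the approximation guarantee.

### 3.3 The algorithm as printed

This section explains why a correction is needed and what remains true without it. Nothing above depends on it.

The algorithm printed in Ref. [8] differs from Algorithm 1 with $\varepsilon=0$ only in its loop. It selects from a candidate set $U$, initially $V$, and deletes each selected article from $U$. It skips an article that does not fit in the remaining budget, and it stops when $U$ is empty.

Lemma 1 of Ref. [8] applies the greedy rule to all of $S^*$, including articles outside $U$. However, a deleted article can regain a large gain after a replacement.

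**Example 1** Let $q\geqslant2$ be an integer, and list the articles as $b_1,a_1,\ldots,b_q,a_q,b_{q+1}$. The $r$-th article costs $(5q)^r$, and $B$ is the cost of the last one. A set is independent if it contains at most one $b_i$. This is a matroid, and for $k>1$ we repeat it $k$ times. With brackets denoting indicators, take the two coverage functions

$$f_1(A)=\sum_{i=1}^q(q+i)\,\big[A\cap\{a_i,b_i\}\neq\varnothing\big]+4q\,\big[b_{q+1}\in A\big],\qquad f_2(A)=|A\cap\{a_1,\ldots,a_q\}|.$$

Every total gain is at most $4q$. Thus an article with total gain at least $1$ beats all later articles in gain per unit cost. By induction, the printed algorithm selects the articles in the listed order:

- Article $b_1$ enters $T_1$. For $2\leqslant i\leqslant q$, article $b_i$ replaces $b_{i-1}$ in $T_1$ with gain $1$.
- Article $a_i$ enters $T_2$ with gain $1$. It does not enter $T_1=\{b_i\}$, where its gain is zero.

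The first $2q$ articles fit in the budget, and $b_{q+1}$ then does not. At the end $X=2q+q<4q=F(\{b_{q+1}\})$, so the output is $\{b_{q+1}\}$. But $\{a_1,\ldots,a_q\}$ is feasible and has value greater than $q^2$. The ratio is therefore below $4/q$, which tends to zero for every fixed $k$.

The printed algorithm can fail only when its final test chooses $\{u^*\}$. To show this, we refine Lemma 1 so that articles already bought need not compete. A similar saving appears in Lemma 9 of Ref. [10].

**Lemma 2** In the setting of Lemma 1, let $O\cap T\subseteq P\subseteq O$. Then some $Z\subseteq T\cup P$ with $Z\in\mathcal I$ satisfies

$$f(O)\leqslant f(Z)+kf(T)+\sum_{e\in O\setminus P}\nabla^f(e,T).$$

**Proof** Keep the notation of the proof of Lemma 1. For each $i$, start from $P$, scan $T\setminus P$ by nonincreasing weight, and add each element that preserves membership in $\mathcal I_i$. Let $D_i$ be the set of elements not added. Then $Z=(T\cup P)\setminus\bigcup_iD_i$ belongs to $\mathcal I$. Proposition 1 and submodularity give

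$$f(O)\leqslant f(T\cup P)+\sum_{e\in O\setminus P}f(e\mid T)\leqslant f(Z)+\sum_{i=1}^k w(D_i)+\sum_{e\in O\setminus P}f(e\mid T) \tag{4}$$

Fix $i$ and $\theta$. In the matroid $\mathcal I_i$, the set $P\cup(H\setminus D_i)$ spans $H$ because of the scanning order, and $H$ spans $E$ as shown in Lemma 1. Hence $P\cup(H\setminus D_i)$ spans the independent set $P\cup E$, and so $|E\setminus P|\leqslant|H\setminus D_i|$. Integration gives

$$\sum_{e\in O\setminus P}w(Y_i(e))\leqslant w(T)-w(D_i).$$

Insert Formula (3) and this bound into Formula (4). The terms $w(D_i)$ cancel, and $w(T)\leqslant f(T)$ finishes the proof. ■

**Theorem 2** The set $S$ built by the printed algorithm satisfies $F(S^*)\leqslant(k+2)F(S)+\mu$. In particular, the ratio is at least $\frac1{k+3}>\alpha_k$ whenever the final test chooses $S$.

**Proof** If no article is skipped, then $S=V$ and the claim is immediate. Otherwise, the selections up to and including the first skipped one have total cost greater than $B$ and total gain at most $X+\mu$. At the start of one of these rounds, therefore, $g(e)\leqslant c_e(X+\mu)/B$ for all $e\in U$.

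At that moment $T_j\subseteq V\setminus U\subseteq S$. Apply Lemma 2 to $f_j$ with $T=T_j$, $O=S_j^*$, and $P=S_j^*\setminus U$. The resulting sets $Z$ lie in $S$, so summing over $j$ gives

$$F(S^*)\leqslant F(S)+kX+(X+\mu)\leqslant(k+2)F(S)+\mu.$$

If the final test chooses $S$, then $\mu<X\leqslant F(S)$. ■

Thus the theorem of Ref. [8] also becomes true, with ratio $1/(k+3)$, if the final test uses $F(S)$ in place of $X$. Evaluating $F(S)$ is NP-hard in general, since it includes maximum coverage. Algorithm 1 avoids this evaluation.

## 4 Conclusion

Once articles may be selected again, replacement greedy for Eq. (1) can be analyzed by applying one exchange inequality in a single round. With slightly padded costs, this gives the ratio $2/(2k+7)$ in polynomial time for fixed $k$, which exceeds the ratio stated in Ref. [8] for every $k\geqslant1$. The algorithm printed there has no constant ratio in general, but achieves $1/(k+3)$ whenever its final test chooses the greedy set.
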